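\documentclass[a4paper]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\sinc}{sinc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title[Boundary data suffice for randomized neural networks]{Boundary Data Suffice for Randomized Neural Networks Solving PDEs on High-Dimensional Boxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

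\begin{document}

\begin{abstract}
We ask how much the equation contributes to the accuracy of a physics-informed extreme learning machine on a $d$-dimensional box with Dirichlet data. For tanh networks with small uniformly distributed weights and width $N=\exp(o(\sqrt d\log d))$, we prove that least squares on the spatial boundary alone, without the PDE residual or the initial condition, has asymptotically the same worst-case interior $L^2$-error over $H^1$-functions as the best choice of output weights. The reason is that the interior $L^2$-norm of every network on the random hidden layer is at most $1+o(1)$ times its normalized boundary $L^2$-norm. This inequality holds for every activation function, and the threshold $\log N\asymp\sqrt d\log d$ for it is sharp.
\end{abstract}

\maketitle

\section{Introduction}

Many models in finance and physics lead to partial differential equations (PDEs) in so many variables that no grid can be used. Physics-informed neural networks \cite{RPK} avoid the grid by minimizing the PDE residual together with the mismatch in the boundary and initial data. If the hidden layer is drawn at random and frozen, as in \emph{extreme learning machines} \cite{HZS}, this is a linear least-squares problem for linear PDEs. The resulting \emph{physics-informed extreme learning machines (PIELMs)} \cite{DS} were applied in higher dimensions by Wang and Dong \cite{WD}. De Ryck, Mishra, Shang and Wang \cite{DMSW} report $L^2$-errors of a few percent for the heat, Black--Scholes and Heston equations in dimension $d=100$.

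The approximation properties of these \emph{randomized neural networks} have been studied in detail. Dimension-independent rates are available in the supremum norm \cite{Gonon} and in Sobolev norms \cite{NS,DMSW,MG}. In fixed dimension there are nearly optimal Sobolev rates \cite{FW} and spectral rates \cite{MY}, and \cite{CLP} gives upper and lower bounds for the residual. The usual way to pass from such results to the error of a solver is a stability estimate for the PDE, which bounds the error by all terms of the loss, see e.g.\ \cite{DM}.

The experiments in \cite{DMSW} suggest a different question. All of them are posed on a box, and the solution is prescribed on the whole spatial boundary, either by a formula or by Monte Carlo simulation. \emph{What would be lost if the PDE were deleted from the loss, and the network were fitted to these boundary values only?} Trefftz methods also fit only the boundary, but their trial functions solve the equation, whereas random neurons are unrelated to it. It is also not enough that most of the volume of a box lies near its boundary: a network with $2d$ well-chosen neurons can be almost $0$ on the boundary and almost $1$ inside (Remark \ref{rem:chosen}).

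We show that for random neurons asymptotically nothing is lost. Let $N$ be the width, let $\Gamma_N$ be the largest ratio of the interior to the boundary $L^2$-norm over all output weights, both norms being taken with respect to probability measures, and set
\begin{equation}\label{eq:theta}
\theta=\frac{\log(dN)}{\sqrt d\,\log d}.
\end{equation}
For weights drawn uniformly from $[-R,R]$, as in the experiments of \cite{DMSW}, the following results hold with high probability.
\begin{itemize}
\item Theorem \ref{thm:uniform} shows that $\Gamma_N\le1+C\theta$ for small $\theta$. This holds for every activation function, every $R$ and all biases, with no bound on the output weights. It follows from a deterministic inequality for sums of arbitrary ridge functions (Theorem \ref{thm:general}).
\item For tanh and sigmoid networks with small $R$, the two norms agree up to a factor $1+O(\theta+R^2)$. Corollary \ref{cor:worst} shows that the worst-case interior error of the boundary fit over $H^1$-functions is within a factor $1+O(\theta^{1/3}+R^2)$ of that of the \emph{best approximation}. No loss function can therefore improve on it by more than this factor, whatever the PDE.
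\item Theorem \ref{thm:wide} shows that for tanh networks with $R\ge d^{-2}$ small and $\theta$ large, $\Gamma_N\ge c\min\{\theta,d^{1/6}\}$. Thus $\Gamma_N\to1$ if $\theta\to0$, and $\Gamma_N\to\infty$ if $\theta\to\infty$.
\end{itemize}
We are not aware of an earlier estimate of the interior norm of a randomized network by its boundary norm alone. The closest work in method is that of Ghorbani, Mei, Misiakiewicz and Montanari \cite{GMMM}, from which we take the idea of splitting the neurons into polynomials and nearly orthogonal remainders. They work on the sphere at a fixed polynomial degree, where spherical harmonics give the splitting exactly. On a box there is no such formula, and we need degrees up to $\sqrt d$, arbitrary activations, and two mutually singular measures at once.

\section{Preliminaries}

We recall randomized neural networks (Section \ref{sec:rann}), define the boundary fit (Section \ref{sec:pielm}) and collect some tools (Section \ref{sec:tools}).

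\subsection{Randomized neural networks}\label{sec:rann}

Let $D=[0,1]^{d+1}$ be the space-time domain, with points $x=(x_0,\dots,x_d)$ and time $x_0$. Its spatial boundary $\Sigma$ consists of the $2d$ facets $\{x_m=0\}$ and $\{x_m=1\}$, $1\le m\le d$. Let $\mu$ and $\nu$ be the uniform probability measures on $D$ and $\Sigma$. For a measure $\pi$ we write $\langle\cdot,\cdot\rangle_\pi$ and $\norm{\cdot}_\pi$ for the inner product and norm of $L^2(\pi)$. Given a continuous activation $\sigma$, random weights $A_i\in\R^{d+1}$ and biases $B_i\in\R$, the ansatz space is
\[
V_N=\Big\{x\mapsto W_0+\sum_{i=1}^NW_i\,\sigma(A_i\cdot x+B_i):W\in\R^{N+1}\Big\},\qquad N\ge2.
\]

\subsection{Physics-informed extreme learning machines and the boundary fit}\label{sec:pielm}

Let $u\in H^1(D)$ solve $\mathcal L[u]=0$ with given Dirichlet and initial data. A PIELM minimizes a discretization of
\begin{equation}\label{eq:loss}
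\norm{\mathcal L[U]}_\mu^2+\lambda_1\norm{u-U}_\nu^2+\lambda_2\norm{(u-U)|_{x_0=0}}_{L^2}^2
\end{equation}
over $U\in V_N$. The \emph{boundary fit} $\hat U$ minimizes $\norm{u-U}_\nu$ alone. Its stability constant is
\[
\Gamma_N=\sup_{0\ne U\in V_N}\norm{U}_\mu/\norm{U}_\nu\ \ge1.
\]
If $\Gamma_N<\infty$, then $\hat U$ is unique and $\hat U-U$ is the $L^2(\nu)$-projection of $u-U$ for every $U\in V_N$. Hence
\begin{equation}\label{eq:cea}
\norm{u-\hat U}_\mu\le\inf_{U\in V_N}\big(\norm{u-U}_\mu+\Gamma_N\norm{u-U}_\nu\big).
\end{equation}
The constant $\Gamma_N$ is optimal here. To see this, take $u=\chi U'$, where $U'\in V_N$ and the cutoff $\chi$ equals $1$ on $\Sigma$ and has shrinking support, and compare with $U=0$.

\subsection{Notation and tools}\label{sec:tools}

The letters $c,C$ denote positive absolute constants that may change from line to line, and $R_0\in(0,1]$ is a sufficiently small absolute constant. \emph{Throughout the paper $d\ge d_0$, where $d_0$ is a sufficiently large absolute constant.} All $O(\cdot)$ and $o(1)$ terms are uniform in the other parameters. Let $\cP_k$ be the polynomials on $D$ of total degree at most $k$, and set
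\[
\cQ(f,g)=\langle f,g\rangle_\nu-\langle f,g\rangle_\mu,\qquad E_k(u)=\inf_{p\in\cP_k}\big(\norm{u-p}_\mu+\norm{u-p}_\nu\big).
\]
The orthonormal Legendre polynomials $P_j$ on $[0,1]$ satisfy $\max|P_j|=P_j(1)=(-1)^jP_j(0)=\sqrt{2j+1}$. We write $f=\sum_\alpha f_\alpha P_\alpha$ for the expansion in their tensor products.

Under $\mu$, the variables $y_m=\sqrt{12}(x_m-\frac12)$ are independent and uniform on $[-\sqrt3,\sqrt3]$. Their cumulant function $\psi(z)=\log\frac{\sinh\sqrt3z}{\sqrt3z}$ is even and holomorphic near $\{|z|\le1\}$, where $\psi(z)=z^2/2+O(|z|^4)$. For real $z$ one has $0\le\psi(z)\le z^2/2$. For a unit vector $a$, the variable $S=a\cdot y$ is therefore sub-Gaussian, and $\Lambda(z)=\log\E_\mu e^{zS}=\sum_m\psi(za_m)$ satisfies
\begin{equation}\label{eq:Lambda}
\Lambda(z)=\tfrac12z^2+O(\norm a_\infty^2|z|^4),\qquad\Lambda''(z)=1+O(\norm a_\infty^2|z|^2)\qquad\text{for }|z|\le1/\norm a_\infty.
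\end{equation}
For $\sinc t=\sin(t)/t$ we have
\begin{equation}\label{eq:sinc}
|\sinc t|\le(1+t^2/3)^{-1/2},\qquad t\in\R.
\end{equation}
This is clear for $t^2\ge3/2$, and otherwise follows from the Laurent series of $\sin^{-2}t$, whose coefficients are nonnegative. We also use two classical theorems.

\begin{theorem}[Efron \cite{Efron}]\label{thm:efron}
Let $X_1,\dots,X_n$ be independent with log-concave densities, and let $F$ be bounded, measurable and nondecreasing in each argument. Then $\E[F(X_1,\dots,X_n)\mid\sum_iX_i=s]$ is nondecreasing in $s$.
\end{theorem}

\begin{theorem}[Tur\'an--Nazarov inequality \cite{Nazarov}]\label{thm:TN}
Let $f(s)=\sum_{j=1}^nc_je^{\lambda_js}$, let $I$ be an interval and let $E\subset I$ have positive measure. Then $\sup_I|f|\le e^{|I|\max_j|\operatorname{Re}\lambda_j|}(C|I|/|E|)^{n-1}\sup_E|f|$.
\end{theorem}

By letting exponents coalesce, Theorem \ref{thm:TN} also applies, with $n=2K+2$, to $q_1(s)e^{\lambda s}+q_2(s)e^{-\lambda s}$ for polynomials $q_1,q_2$ of degree at most $K$.

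\section{Boundary stability results for randomized NNs}

We first compare the two norms for polynomials and for single neurons. We then show that a network splits stably into one polynomial and $N$ almost orthogonal remainders, which reduces the general case to these two.

\subsection{Polynomials and single neurons}

\begin{lemma}\label{lem:poly}
Let $1\le k\le\sqrt d$. For $p,q\in\cP_k$ and $u\in H^1(D)$ it holds that
\[
|\cQ(p,q)|\le\frac{8k}{\sqrt d}\norm p_\mu\norm q_\mu\qquad\text{and}\qquad E_k(u)\le\frac3{\sqrt k}\norm{\nabla u}_\mu.
\]
\end{lemma}

\begin{proof}
Let $[f]^2=\frac1{2d}\sum_{m=1}^d\sum_{e\in\{0,1\}}\norm{f|_{x_m=e}-f}_\mu^2$. The triangle inequality gives $|\norm f_\nu-\norm f_\mu|\le[f]$. For a univariate $f=\sum_{j\le k}f_jP_j$, the Cauchy--Schwarz inequality yields
\[
\norm{f(e)-f}_{L^2(0,1)}^2=\Big(\sum_{j\ge1}f_jP_j(e)\Big)^2+\sum_{j\ge1}f_j^2\le\Big(1+\sum_{j=1}^k\frac{2j+1}j\Big)\sum_jjf_j^2\le4k\sum_jjf_j^2.
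\]
Applying this in each variable, we get $[p]^2\le\frac{4k}d\sum_\alpha|\alpha|p_\alpha^2\le\frac{4k^2}d\norm p_\mu^2$. This proves the first claim for $p=q$, and hence in general because $\cQ$ is symmetric.

For $f\in H^1(0,1)$ one has $\norm{f(e)-f}_{L^2}\le\norm{f'}_{L^2}$ and $\sum_jj(j+1)f_j^2=\int_0^1t(1-t)f'(t)^2dt$. Thus $[u]^2\le\norm{\nabla u}_\mu^2/d$ and $\sum_\alpha|\alpha|u_\alpha^2\le\norm{\nabla u}_\mu^2/8$. With $p=\sum_{|\alpha|\le k}u_\alpha P_\alpha$ we find
\[
E_k(u)\le2\norm{u-p}_\mu+[u]+[p]\le\Big(\frac1{\sqrt{2k}}+\frac1{\sqrt d}+\sqrt{\frac k{2d}}\Big)\norm{\nabla u}_\mu\le\frac3{\sqrt k}\norm{\nabla u}_\mu.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:density}
Let $a$ be a unit vector with $\norm a_\infty\le d^{-1/3}$, and let $\rho$ and $\rho_\nu$ be the densities of $S=a\cdot y$ under $\mu$ and $\nu$. Then $\rho_\nu\ge(1-2/d)\rho$ on $\R$. For $|s|\le c/\norm a_\infty$,
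\[
\rho(s)\ge ce^{-3s^2}\qquad\text{and}\qquad\rho_\nu(s)\le\big(1+C(1+s^2)/d\big)\rho(s).
\]
\end{lemma}

\begin{proof}
The density $\rho$ is even, log-concave and $C^1$. Like every log-concave density of unit variance, it is at most $C$. Let $0\le s\le c/\norm a_\infty$. By \eqref{eq:Lambda} there is $\beta\in[0,2(s+2)]$ with $\Lambda'(\beta)=s+2$ and $\Lambda''(\beta)\le2$. Under the tilted measure $e^{\beta S-\Lambda(\beta)}\mu$, Chebyshev's inequality gives the event $\{s\le S\le s+4\}$ probability at least $1/2$. Therefore
\[
4\rho(s)\ge\mu(s\le S\le s+4)\ge\tfrac12e^{-2(s+2)(s+4)}\ge ce^{-3s^2}.
\]
After decreasing $c$, convexity of $-\log\rho$ on $[s,2s+1]$ gives
\begin{equation}\label{eq:score}
|\rho'(s)|\le C(1+|s|)\rho(s)\qquad\text{for }|s|\le c/\norm a_\infty.
\end{equation}

Let $\rho_m$ be the density of $S$ on the pair of facets $x_m\in\{0,1\}$. For smooth $f$ we have $\int f\rho_m=\E_\mu\,\partial_{y_m}(y_mf(S))$. Summing over $0\le m\le d$ and integrating by parts gives $\sum_m\rho_m=d\rho-s\rho'$, that is,
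\begin{equation}\label{eq:div}
d(\rho_\nu-\rho)=|s|\,|\rho'|-\rho_0.
\end{equation}
With \eqref{eq:score}, this proves the upper bound on $\rho_\nu$. Next we claim that $\rho_0\le\rho+h|\rho'|$ for $h=\sqrt3|a_0|$. We may assume $h>0$. Let $\tilde\rho$ be the log-concave density of $S-a_0y_0$. Then $\rho(s)$ is the mean of $\tilde\rho$ over $[s-h,s+h]$, so it is at least the smaller of the two values $\tilde\rho(s\pm h)$. These values differ by $2h|\rho'(s)|$ and have mean $\rho_0(s)$, which proves the claim. Hence \eqref{eq:div} is at least $-\rho+(|s|-h)|\rho'|\ge-2\rho$, where we used \eqref{eq:score} for $|s|\le1$.
\end{proof}

\begin{lemma}\label{lem:tanh}
Let $\norm A_\infty\le R\le R_0$, suppose that $a=A/\norm A_2$ satisfies $\norm a_\infty\le d^{-1/3}$, and let $1\le K\le\sqrt d$. If $f=W\tanh(A\cdot x+B)-q(a\cdot y)$ with $W,B\in\R$ and $q$ a polynomial of degree at most $K$, then
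\[
\norm f_\nu^2\le\big(1+C(R^2+K/\sqrt d)\big)\norm f_\mu^2.
\]
\end{lemma}

\begin{proof}
Write $f=r(S)$, where $r(s)=W\tanh(\lambda s+b)-q(s)$ and $\lambda=\norm A_2/\sqrt{12}$. The factor $\cosh(\lambda s+b)/\cosh b$ lies between $e^{-\lambda|s|}$ and $e^{\lambda|s|}$, and its product with $r$ has the form $q_1e^{\lambda s}+q_2e^{-\lambda s}$. Apply Theorem \ref{thm:TN} to this product with $I=[-1-|s|,1+|s|]$ and $E=\{|t|\le1:|r(t)|\le\norm r_{L^2(-1,1)}\}$. We have $|E|\ge1$, and $\norm r_{L^2(-1,1)}\le C\norm f_\mu$ by Lemma \ref{lem:density}. Since $|S|\le C\sqrt d$, we obtain
\[
|f|\le d^{3K}e^{3\lambda(1+|S|)}\norm f_\mu\qquad\text{on }D.
\]
Let $T=60(\lambda+\sqrt{K\log d})$. Using $\ind_{|S|>T}\le e^{T(|S|-T)/2}$ and $\E_\nu e^{\beta|S|}\le2e^{\beta+\beta^2/2}$ with $\beta=3T/5$, we find
\[
\E_\nu\big[f^2\ind_{|S|>T}\big]\le2\exp\Big(\frac{T^2}{600}+\frac{7T}{10}-\frac{T^2}2+\frac{9T^2}{50}\Big)\norm f_\mu^2\le\frac1d\norm f_\mu^2.
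\]
As $T\norm a_\infty\le CR_0+o(1)$, Lemma \ref{lem:density} gives $\rho_\nu\le(1+CT^2/d)\rho$ on $[-T,T]$. Finally, $T^2/d\le C(R^2+K/\sqrt d)$.
\end{proof}

\subsection{Decorrelation of neurons}

The next assumption contains all that we need from the randomness.

\begin{assumption}\label{ass:dir}
The unit vectors $a_1,\dots,a_N\in\R^{d+1}$, $N\ge2$, satisfy for all $i\ne l$:
\begin{itemize}
\item $\norm{a_i}_\infty\le d^{-1/3}$ and $|a_i\cdot a_l|\le d^{-1/12}$;
\item the sums of $a_{im}^2$ over $\{m:a_{im}a_{lm}>0\}$ and over $\{m:a_{im}a_{lm}<0\}$ are both at least $1/4$.
\end{itemize}
\end{assumption}

In this subsection $a,a'$ are two of these vectors, $S=a\cdot y$, $S'=a'\cdot y$, and $1\le K\le\sqrt d$ is an integer. A \emph{slice} is a product measure obtained from $\mu$ by freezing the coordinates in a set $J$, $|J|\le K$, at arbitrary values in $[0,1]$. Thus $\mu$ is a slice and $\nu$ is a mixture of slices. Since an arbitrary function of $S$ may have all of its norm in the tails, we treat these first.

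\begin{lemma}\label{lem:tails}
For every slice $\pi$, every $\sqrt K\le T\le d^{3/10}$ and all continuous $f,g$,
\[
\E_\pi\big[|f(S)g(S')|\ind_{|S|>T}\big]\le Ce^{-cT^2}\norm{f(S)}_\pi\norm{g(S')}_\pi.
\]
\end{lemma}

\begin{proof}
Let $\tilde S,\tilde S'$ be the parts of $S,S'$ that involve the free coordinates. Then $|S-\tilde S|\le\sqrt3Kd^{-1/3}\le T/2$. Assumption \ref{ass:dir} is invariant under changing the sign of $a$ or $a'$, so it suffices to consider the event $\{\tilde S>T/2,\ \tilde S'\ge0\}$. Set
\[
I=\{m\notin J:a_ma_m'<0\},\qquad Z=\sum_{m\in I}a_my_m,\qquad\cE=\{Z>T/50\}.
\]
We have $\sum_{m\in I}a_m^2\ge\frac14-Kd^{-2/3}\ge\frac15$. The variable $Z$ is a nondecreasing function of the nonzero summands of $\tilde S$ and a nonincreasing function of those of $\tilde S'$. By Theorem \ref{thm:efron}, both $\pi(\cE^c\mid\tilde S=s)$ and $\pi(\cE\mid\tilde S'=s)$ are nonincreasing in $s$. Since $\tilde S'$ is symmetric, Hoeffding's inequality gives
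\begin{equation}\label{eq:cond1}
\pi(\cE\mid\tilde S'=s)\le2\pi(\cE)\le2e^{-cT^2}\qquad\text{for }s\ge0.
\end{equation}
Let $\pi^*$ be the probability measure proportional to $e^{T\tilde S/4}\pi$. It is a product measure with the same conditional laws given $\tilde S$. Under $\pi^*$, a free summand $a_my_m$ has mean $a_m\psi'(Ta_m/4)=(1+o(1))Ta_m^2/4$. Hence $\E_{\pi^*}\tilde S\le T/3$ and $\E_{\pi^*}Z\ge T/25$. Monotonicity and Hoeffding's inequality now give
\begin{equation}\label{eq:cond2}
\pi(\cE^c\mid\tilde S=s)\le\frac{\pi^*(\cE^c)}{\pi^*(\tilde S\le T/2)}\le Ce^{-cT^2}\qquad\text{for }s\ge T/2.
\end{equation}
The expectation of $|f(S)g(S')|$ over our event is at most
\[
\norm{f(S)}_\pi\norm{g(S')\ind_{\cE}\ind_{\tilde S'\ge0}}_\pi+\norm{f(S)\ind_{\cE^c}\ind_{\tilde S>T/2}}_\pi\norm{g(S')}_\pi,
\]
and we conclude with \eqref{eq:cond1} and \eqref{eq:cond2}.
\end{proof}

The following proposition shows that each vanishing moment gains a fixed power of $d$ in the correlation. This gain is the source of the factor $\log d$ in \eqref{eq:theta}.

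\begin{proposition}\label{prop:decor}
There is an absolute constant $\eta>0$ with the following property. Let $r,g$ be continuous with $\E_\mu[r(S)S^j]=0$ for $0\le j\le K$, and let $p\in\cP_n$ with $n<K$. Then for $\pi\in\{\mu,\nu\}$,
\begin{align}
|\langle r(S),g(S')\rangle_\pi|&\le d^{-\eta K}\big(\norm{r(S)}_\mu\norm{g(S')}_\mu+\norm{r(S)}_\pi\norm{g(S')}_\pi\big),\label{eq:decor1}\\
|\langle r(S),p\rangle_\pi|&\le d^{\,n-\eta K}\big(\norm{r(S)}_\mu+\norm{r(S)}_\pi\big)\norm p_\mu.\label{eq:decor2}
\end{align}
\end{proposition}

\begin{proof}
In Steps 1--4 we prove \eqref{eq:decor1} for an arbitrary slice $\pi$. Let $q$ be the joint density of $(S,S')$ under $\pi$, and let $\rho$ be the density of $S$ under $\mu$. We show that $q/\rho$ is close to a polynomial in $s$, using the saddle point method \cite{Daniels} for complex $s$. Set
\[
\omega=d^{-1/3},\qquad T=\sqrt{K\log d},\qquad L=\sqrt K\,d^{1/30},\qquad\text{so that }\omega L\le d^{-1/20}.
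\]

\textbf{Step 1: Fourier truncation.} Let $w=\xi a+va'$ with $\xi,v\in\R$, and let $t^2=\xi^2+v^2\ge L^2$. Then $w_m^2\le2\omega^2t^2$ and $\sum_{m\notin J}w_m^2\ge t^2/2$. By \eqref{eq:sinc} and concavity of the logarithm,
\[
|\E_\pi e^{iw\cdot y}|\le\prod_{m\notin J}(1+w_m^2)^{-1/2}\le(1+2\omega^2t^2)^{-1/(8\omega^2)}\le e^{-L^2/16}(1+t^2/16)^{-2}.
\]
In the last step we used $t^2\ge L^2$ for one half of the exponent and Bernoulli's inequality for the other. Let $\tilde q$ and $\tilde\rho$ be the Fourier inversion integrals for $q$ and $\rho$, restricted to $[-L,L]^2$ and $[-L,L]$. They are entire in $s$, and for real arguments
\begin{equation}\label{eq:trunc}
|q-\tilde q|+|\rho-\tilde\rho|\le Ce^{-L^2/16}.
\end{equation}

\textbf{Step 2: contour integrals.} Let $z\in\mathbb C$ with $|z|\le2L$, let $v\in[-L,L]$, and put $w=za+iva'$. Then $\log\E_\pi e^{w\cdot y}=\sum_{m\notin J}\psi(w_m)+\sum_{m\in J}w_my_m$. Expanding $\psi$ and using \eqref{eq:Lambda}, we get
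\[
\log\E_\pi e^{zS+ivS'}-\Lambda(z)=-\tfrac12v^2+O\big(d^{-1/12}L^2+\omega^2L^4+K\omega L\big)=-\tfrac12v^2+O(Kd^{-1/60}).
\]
Fix $s'\in\R$. The holomorphic function $\Phi(z)=\frac1{2\pi}\int_{-L}^Le^{-\Lambda(z)-ivs'}\,\E_\pi e^{zS+ivS'}dv$ thus satisfies $|\Phi(z)|\le e^K$ for $|z|\le2L$, and
\[
\tilde q(s,s')=\frac1{2\pi i}\int_{-iL}^{iL}\Phi(z)e^{\Lambda(z)-sz}dz,\qquad\tilde\rho(s)=\frac1{2\pi i}\int_{-iL}^{iL}e^{\Lambda(z)-sz}dz.
\]

\textbf{Step 3: the quotient is holomorphic.} Let $s\in\mathbb C$ with $|s|\le L/20$. Since $\Lambda''=1+o(1)$ on $\{|z|\le2L\}$, Rouch\'e's theorem gives $\zeta$ with $|\zeta|\le L/10$ and $\Lambda'(\zeta)=s$. By Taylor's formula,
\[
e^{\Lambda(z)-sz}=e^{\Lambda(\zeta)-s\zeta}\,e^{(1+o(1))(z-\zeta)^2/2}\qquad\text{for }|z|\le2L.
\]
Deform the contour into the polygon through $-iL$, $\zeta-iL$, $\zeta+iL$, $iL$. On the two short segments, the last factor has modulus at most $e^{-L^2/4}$. On the long segment $z=\zeta+it$, this factor and its modulus both have integral $\sqrt{2\pi}+o(1)$ in $t$. It follows that $\tilde\rho(s)\ne0$, and that $H=\tilde q(\cdot,s')/\tilde\rho$ is holomorphic with $|H|\le2e^K$ on $\{|s|\le L/20\}$.

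\textbf{Step 4: using the vanishing moments.} Let $H_K$ be the Taylor polynomial of $H$ at $0$ of degree $K$. The $j$-th Taylor coefficient of $H$ has modulus at most $2e^K(20/L)^j$. Together with \eqref{eq:trunc} and Lemma \ref{lem:density}, this gives for $s\in[-T,T]$
\[
\Big|\frac{q(s,s')}{\rho(s)}-H_K(s)\Big|\le Ce^{K+3T^2-L^2/16}+4e^K\Big(\frac{20T}L\Big)^{K+1}\le d^{-K/40}.
\]
As $S$ is sub-Gaussian, $\norm{H_K(S)}_{L^4(\mu)}\le2e^K\sum_{j\le K}(C\sqrt K/L)^j\le4e^K$ and $\mu(|S|>T)\le2d^{-K/2}$. Since $\int rH_K\rho=0$, H\"older's inequality yields
\[
\Big|\int_{-T}^Tr(s)q(s,s')ds\Big|\le d^{-K/40}\norm{r(S)}_\mu+\Big|\int_{|s|>T}rH_K\rho\Big|\le Cd^{-K/40}\norm{r(S)}_\mu,
\]
uniformly in $s'$. Lemma \ref{lem:density} for $a'$ and the Cauchy--Schwarz inequality give
\[
\int_{|s'|\le T/20}|g(s')|ds'\le C\sqrt Te^{3T^2/800}\norm{g(S')}_\mu\le Cd^{K/200}\norm{g(S')}_\mu.
\]
So the event $\{|S|\le T,\ |S'|\le T/20\}$ contributes at most $Cd^{-K/50}\norm{r(S)}_\mu\norm{g(S')}_\mu$ to the inner product. By Lemma \ref{lem:tails}, applied to $(a,a')$ and to $(a',a)$, its complement contributes at most $Cd^{-cK}\norm{r(S)}_\pi\norm{g(S')}_\pi$. This proves \eqref{eq:decor1} for slices.

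\textbf{Step 5: conclusion.} By the Cauchy--Schwarz inequality, \eqref{eq:decor1} extends to mixtures of slices, and so to $\nu$. Let $|\alpha|\le n$. Each $\pi\in\{\mu,\nu\}$ is a mixture of slices with at most $n+1\le K$ frozen coordinates on which $P_\alpha$ is constant. Since $|P_\alpha|\le3^{n/2}$, the slice estimate with $g=1$ gives
\[
|\langle r(S),P_\alpha\rangle_\pi|\le3^{n/2}d^{-\eta K}\big(\norm{r(S)}_\mu+\norm{r(S)}_\pi\big).
\]
As $\sum_\alpha|p_\alpha|\le(d+2)^{n/2}\norm p_\mu$, we obtain \eqref{eq:decor2}.
\end{proof}

\subsection{Stability for sums of arbitrary ridge functions}

We now write $S_i=a_i\cdot y$. The individual neurons of a network can be far larger than their sum, so small correlations alone are not sufficient. The next lemma limits the possible cancellation.

\begin{lemma}\label{lem:cancel}
Let Assumption \ref{ass:dir} hold, let $1\le K<K'\le\sqrt d$ and let $N\le d^{K/24}$. Let $q_i$ be univariate polynomials of degree at most $K'$ with $\E_\mu[q_i(S_i)S_i^j]=0$ for $0\le j\le K$. If $F=p+\sum_iq_i(S_i)$ with $p\in\cP_K$, then $\sum_i\norm{q_i(S_i)}_\mu^2\le C^{K'}\norm F_\mu^2$.
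\end{lemma}

\begin{proof}
\textbf{Step 1: mixed derivatives.} Fix $K<j\le K'$. For a set $I$ of $j$ coordinates let $\partial_I=\prod_{m\in I}\partial_{y_m}$. The number $\E_\mu\partial_IP_\alpha$ vanishes unless $\alpha$ has support $I$, and then its square is at most $\prod_{m\in I}(2\alpha_m+1)/3\le2^{|\alpha|}$. At most $2^{K'}$ multi-indices with $|\alpha|\le K'$ have support $I$. Hence $\sum_I(\E_\mu\partial_IF)^2\le4^{K'}\norm F_\mu^2$. With $\gamma_{ij}=\E_\mu q_i^{(j)}(S_i)$, this reads
\[
\sum_{i,l}\gamma_{ij}\gamma_{lj}G_{il}\le4^{K'}\norm F_\mu^2,\qquad G_{il}=\sum_{|I|=j}\prod_{m\in I}a_{im}a_{lm}.
\]

\textbf{Step 2: diagonal dominance.} We have $j!\,G_{ii}\ge(1-jd^{-2/3})^j$, so $G_{ii}\ge(2j)^{-j}$. For $i\ne l$, the entry $G_{il}$ is the coefficient of $z^j$ in $\prod_m(1+za_{im}a_{lm})$. Since $|1+w|\le e^{\operatorname{Re}w+|w|^2/2}$, this product has modulus at most $\exp(|z|d^{-1/12}+|z|^2d^{-2/3}/2)$. Cauchy's estimate on $|z|=jd^{1/12}$ and $N\le d^{j/24}$ give
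\[
\sum_{l\ne i}|G_{il}|\le N\big(e^{3/2}d^{-1/12}/j\big)^j\le\tfrac12(2j)^{-j}.
\]
Consequently $\sum_i\gamma_{ij}^2\le2(2j)^j4^{K'}\norm F_\mu^2$.

\textbf{Step 3: recovering $q_i$.} Let $\Lambda_i$ be the cumulant function of $S_i$, and define Appell polynomials by $\sum_jh_{ij}(s)z^j=e^{zs-\Lambda_i(z)}$. Then $h_{ij}'=h_{i,j-1}$ and $\E_\mu h_{ij}(S_i)=\delta_{j0}$, so $q_i=\sum_{j\le K'}\gamma_{ij}h_{ij}$. Cauchy's estimate on $|z|=\sqrt j$ and \eqref{eq:Lambda} give $\norm{h_{ij}(S_i)}_\mu\le e^{2j}j^{-j/2}$. Since $q_i(S_i)$ is orthogonal to the terms with $j\le K$,
\[
\norm{q_i(S_i)}_\mu\le\sum_{K<j\le K'}e^{2j}j^{-j/2}|\gamma_{ij}|.
\]
Taking the $\ell^2$-norm in $i$ and using Step 2 proves the lemma.
\end{proof}

\begin{theorem}\label{thm:general}
Let Assumption \ref{ass:dir} hold, let $1\le k\le c\sqrt d$ be an integer and let $N\le d^k$. For every $p\in\cP_k$ and all continuous $g_1,\dots,g_N$, the function $U=p+\sum_ig_i(S_i)$ satisfies
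\begin{equation}\label{eq:lower}
\norm U_\nu^2\ge\big(1-Ck/\sqrt d\big)\norm U_\mu^2.
\end{equation}
If $g_i(S_i)=W_i\tanh(A_i\cdot x+B_i)$ with $a_i=A_i/\norm{A_i}_2$ and $\norm{A_i}_\infty\le R\le R_0$, then also
\begin{equation}\label{eq:upper}
\norm U_\nu^2\le\big(1+C(k/\sqrt d+R^2)\big)\norm U_\mu^2.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Step 1: splitting at three degrees.} Fix an integer $n_0\ge\max\{24,5/\eta\}$, put $K_j=n_0^jk$ for $j=1,2,3$, and take $c\le n_0^{-3}$, so that $K_3\le\sqrt d$. Let $r_i^{(j)}$ be $g_i(S_i)$ minus its $L^2(\mu)$-projection onto the polynomials in $S_i$ of degree at most $K_j$. In this proof the superscript is an index and not a derivative. Set
\[
r^{(j)}=\sum_ir_i^{(j)},\qquad p_j=U-r^{(j)}\in\cP_{K_j},\qquad M_j^2=\sum_i\norm{r_i^{(j)}}_\mu^2.
\]
Since $Nd^{-\eta K_j}\le d^{-4}$, estimate \eqref{eq:decor1} gives
\begin{equation}\label{eq:split}
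\norm{r^{(j)}}_\mu\le2M_j,\qquad\norm{p_j}_\mu\le\norm U_\mu+2M_j.
\end{equation}

\textbf{Step 2: the splitting is stable.} Apply Lemma \ref{lem:cancel} to $p_2=p_1+\sum_i(r_i^{(1)}-r_i^{(2)})$. With \eqref{eq:split}, this gives
\begin{equation}\label{eq:M1}
M_1\le C^{K_2}(\norm U_\mu+M_2).
\end{equation}
On the other hand, $\langle r_i^{(2)},r_i^{(1)}\rangle_\mu=\norm{r_i^{(2)}}_\mu^2$, so
\[
M_2^2=\langle r^{(2)},U\rangle_\mu-\sum_i\langle r_i^{(2)},p_1\rangle_\mu-\sum_{i\ne l}\langle r_i^{(2)},r_l^{(1)}\rangle_\mu.
\]
We bound both sums by Proposition \ref{prop:decor} with $K=K_2$. As $Nd^{K_1-\eta K_2}\le d^{-3K_1}$, estimates \eqref{eq:split} and \eqref{eq:M1} yield
\[
M_2\le2\norm U_\mu+Cd^{-3K_1}(\norm U_\mu+M_1)\le2\norm U_\mu+C(C^{n_0}d^{-3})^{K_1}(\norm U_\mu+M_2).
\]
The last prefactor is $o(1)$. Hence $M_3\le M_2\le3\norm U_\mu$ and $\norm{p_2}_\mu,\norm{p_3}_\mu\le7\norm U_\mu$.

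\textbf{Step 3: comparing the norms.} Let $\tilde M^2=\sum_i\norm{r_i^{(2)}}_\nu^2$. From $U=p_2+r^{(2)}$ and $r^{(2)}=p_3-p_2+r^{(3)}$ we get
\[
\cQ(U,U)=\cQ(p_2,2p_3-p_2)+2\cQ(p_2,r^{(3)})+\cQ(r^{(2)},r^{(2)}).
\]
The first term is $O(k/\sqrt d)\norm U_\mu^2$ by Lemma \ref{lem:poly}. For the second, note that $r_i^{(2)}-r_i^{(3)}\in\cP_{K_3}$ is an orthogonal projection of $r_i^{(2)}$. The same lemma therefore gives $\norm{r_i^{(3)}}_\nu\le\norm{r_i^{(2)}}_\nu+3\norm{r_i^{(2)}}_\mu$. By \eqref{eq:decor2} with $n=K_2$ and $K=K_3$, the second term is $O(d^{-3})\norm U_\mu(M_2+\tilde M)$. By \eqref{eq:decor1}, the third equals $\tilde M^2-M_2^2+O(d^{-4})(M_2^2+\tilde M^2)$. Altogether,
\[
\big|\cQ(U,U)-(\tilde M^2-M_2^2)\big|\le\frac{Ck}{\sqrt d}\norm U_\mu^2+\frac1d\tilde M^2.
\]
Lemma \ref{lem:density} gives $\tilde M^2\ge(1-2/d)M_2^2$. For tanh neurons, Lemma \ref{lem:tanh} gives $\tilde M^2\le(1+C(R^2+k/\sqrt d))M_2^2$. Since $M_2\le3\norm U_\mu$, these imply \eqref{eq:lower} and \eqref{eq:upper}.
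\end{proof}

\begin{remark}\label{rem:chosen}
An assumption on the directions is needed. With $\phi=1+\tanh$, the network $1-\sum_{m=1}^d[\phi(-\lambda x_m)+\phi(\lambda(x_m-1))]$ has width $2d$. As $\lambda\to\infty$, it tends to $1$ in $L^2(\mu)$ and to $0$ in $L^2(\nu)$. The geometry matters too: on a ball, the analogue of \eqref{eq:lower} fails already for a quadratic polynomial.
\end{remark}

\subsection{Randomized neural networks with uniformly distributed weights}

We can now answer the question from the introduction.

\begin{theorem}\label{thm:uniform}
Let the entries of $A_1,\dots,A_N$ be independent and uniform on $[-R,R]$, and let the biases be arbitrary. Let $1\le k\le c\sqrt d$ be an integer and let $N\le d^k$. With probability at least $1-e^{-d^{3/4}}$ the following statements hold.
\begin{enumerate}
\item For every continuous activation, $\Gamma_N\le1+Ck/\sqrt d$.
\item Let $\sigma$ be the tanh or the sigmoid function, let $R\le R_0$ and set $\delta=C(k/\sqrt d+R^2)$. For all $u\in H^1(D)$ and $U\in V_N$,
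\begin{equation}\label{eq:apost}
\big|\norm{u-U}_\mu-\norm{u-U}_\nu\big|\le\delta\norm{u-U}_\mu+2E_k(u),
\end{equation}
and the boundary fit satisfies
\begin{equation}\label{eq:opt}
\norm{u-\hat U}_\mu\le(1+4\delta)\min_{U\in V_N}\norm{u-U}_\mu+8E_k(u).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: the directions.} To check Assumption \ref{ass:dir} for $a_i=A_i/\norm{A_i}_2$ we may take $R=1$. For $i\ne l$, the sums $\sum_mA_{im}A_{lm}$ and $\sum_mA_{im}^2\ind_{\pm A_{im}A_{lm}>0}$ have means $0$ and $(d+1)/6$. By Hoeffding's inequality, all of them are within $d^{11/12}/10$ of their means, except with probability $6N^2e^{-cd^{5/6}}\le e^{-d^{3/4}}$. On this event $\norm{A_i}_2^2=(1+o(1))d/3$, and the assumption follows. Part (1) is now a consequence of \eqref{eq:lower}.

\textbf{Step 2: the error bounds.} The sigmoid equals $\frac12(1+\tanh(\cdot/2))$, so it suffices to treat tanh. Decrease $c$ and $R_0$ so that $\delta\le1/2$. For $p\in\cP_k$, Theorem \ref{thm:general} gives $|\norm{p-U}_\nu-\norm{p-U}_\mu|\le\delta\norm{p-U}_\mu$. The triangle inequality and the infimum over $p$ yield \eqref{eq:apost}. Applying \eqref{eq:apost} twice,
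\[
(1-\delta)\norm{u-\hat U}_\mu\le\norm{u-\hat U}_\nu+2E_k(u)\le\norm{u-U}_\nu+2E_k(u)\le(1+\delta)\norm{u-U}_\mu+4E_k(u),
\]
which implies \eqref{eq:opt}.
\end{proof}

The choice $k=\lceil\log N/\log d\rceil$ gives $\Gamma_N\le1+C\theta$ for $\theta\le c$. In \eqref{eq:opt} it pays to take $k$ larger, because the additive term then becomes negligible.

\begin{corollary}\label{cor:worst}
In the setting of Theorem \ref{thm:uniform}(2), let $\theta\le c$. With probability at least $1-e^{-d^{3/4}}$,
\[
\sup_{\norm{\nabla u}_\mu\le1}\norm{u-\hat U}_\mu\le\big(1+C(\theta^{1/3}+R^2)\big)\sup_{\norm{\nabla u}_\mu\le1}\ \min_{U\in V_N}\norm{u-U}_\mu.
\]
\end{corollary}

\begin{proof}
Let $e_N$ be the supremum on the right, and let $j=\lceil2\log(N+2)/\log d\rceil$. Then $j\le C\theta\sqrt d\le\sqrt d$ and $\binom dj\ge d^{j/2}>\dim V_N$. The span of the functions $\prod_{m\in I}\cos(\pi x_m)$, $|I|=j$, thus contains some $u\ne0$ that is orthogonal to $V_N$ in $L^2(\mu)$. It satisfies $\norm{\nabla u}_\mu=\pi\sqrt j\norm u_\mu$, so $e_N\ge1/(\pi\sqrt j)$. Now use \eqref{eq:opt} with $k=\lceil\theta^{1/3}\sqrt d\rceil\ge j$. By Lemma \ref{lem:poly}, $E_k(u)\le3\pi\sqrt{j/k}\,e_N\le C\theta^{1/3}e_N$ whenever $\norm{\nabla u}_\mu\le1$.
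\end{proof}

\subsection{Loss of stability for wider networks}

Beyond the threshold, the random neurons can build a polynomial version of the boundary layer in Remark \ref{rem:chosen}. To show this we use output weights that are polynomials in the hidden weights, an idea that appears in \cite{YS}.

\begin{theorem}\label{thm:wide}
Let $\sigma=\tanh$, and let the biases and the entries of the weights be independent and uniform on $[-R,R]$, where $d^{-2}\le R\le R_0$. If $\theta\ge C$, then $\Gamma_N\ge c\min\{\theta,d^{1/6}\}$ with probability at least $1-e^{-\sqrt d}$.
\end{theorem}

\begin{proof}
Let $k\equiv1\pmod4$ and $C_0\sqrt d\le k\le d^{2/3}$, where $C_0$ is a large absolute constant. We show that for some absolute $C_1$, the condition $N\ge d^{C_1k}$ implies $\Gamma_N\ge ck/\sqrt d$ with probability at least $1-d^{-k}$. The theorem follows by taking the largest admissible $k$.

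\textbf{Step 1: construction.} Let $\phi=\sum P_j(1)P_j$, summed over even $j\le k/2$, and let $h=(\phi/\phi(1))^2$. Then
\[
0\le h\le1\text{ on }[0,1],\qquad h(0)=h(1)=1,\qquad\int_0^1h=\frac1{\phi(1)}\le\frac C{k^2},
\]
and $h(t)=\sum_{j\le k}h_jt^j$ with $|h_j|\le C^k$. Let $n=\lceil7k\log d\rceil$ and let $\tau,\tau'$ be independent and uniform on $[-1,1]$. With $\tilde P_i$ the orthonormal polynomials of $\tau$, put $\kappa_j=\sum_{i\le n}\tilde P_i^{(j)}(0)\tilde P_i/j!$. Then $|\kappa_j(\tau)|\le C^n$ and $\E[\kappa_j(\tau)\tau^l]=\delta_{jl}$ for $j,l\le n$. Hence $\kappa(\tau,\tau')=\sum_jh_j\binom kj^{-1}\kappa_j(\tau)\kappa_{k-j}(\tau')$ satisfies
\begin{equation}\label{eq:kappa}
|\kappa|\le C^n,\qquad\E\big[\kappa(\tau,\tau')(\tau t+\tau')^l\big]=\delta_{lk}h(t)\quad\text{for }l\le n.
\end{equation}
For a generic neuron $(A,B)$ with $A=(A^0,\dots,A^d)$, define
\[
w(A,B)=R^{-k}\Big(\kappa_k(B/R)-\sum_{m=1}^d\kappa(A^m/R,B/R)\Big),\qquad F(x)=\E\big[w(A,B)\tanh(A\cdot x+B)\big].
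\]
Note that $|w|\le d^{Ck}$. The functions $s\mapsto\E\tanh(s+A\cdot x)$ and $s\mapsto\E\tanh(s+\sum_{l\ne m}A^lx_l)$ are holomorphic and bounded by $2$ on the unit disc. Let $G(x)$ and $G_m(x)$ be their $k$-th Taylor coefficients at $0$. Insert $s=B$ and $s=A^mx_m+B$, respectively, and expand to order $n$. By \eqref{eq:kappa}, if $R_0$ is small enough,
\begin{equation}\label{eq:F}
\Big|F-G+\sum_{m=1}^dG_mh(x_m)\Big|\le(d+1)R^{-k}(CR)^n\le d^{-3k}\qquad\text{on }D.
\end{equation}

\textbf{Step 2: the factors $G$ and $G_m$.} From $\tanh s=\int_0^\infty\frac{\sin\xi s}{\sinh(\pi\xi/2)}d\xi$ and $k\equiv1\pmod 4$ we get
\[
G(x)=\int_0^\infty\prod_{l=0}^d\sinc(R\xi x_l)\,\frac{\xi^k\,d\xi}{k!\sinh(\pi\xi/2)}.
\]
The same formula without the factor $l=m$ gives $G_m$. The measure in $\xi$ has mass $\tanh^{(k)}(0)/k!\le2$. Let $\tilde G,\tilde G_m$ be the integrals restricted to $R\xi\le d^{-1/8}$, and let $\tilde F=\tilde G-\sum_m\tilde G_mh(x_m)$. For $R\xi>d^{-1/8}$, \eqref{eq:sinc} gives $\int_0^1\sinc^2(R\xi t)dt\le1-cd^{-1/4}$. So $G-\tilde G$ and $G_m-\tilde G_m$ have norm at most $2e^{-cd^{3/4}}$ in both $L^2(\mu)$ and $L^2(\nu)$. With \eqref{eq:F} and $k\le d^{2/3}$,
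\begin{equation}\label{eq:Ftilde}
\norm{F-\tilde F}_\mu+\norm{F-\tilde F}_\nu\le Cd^{-3k}.
\end{equation}
For $R\xi\le d^{-1/8}$ every sinc factor lies in $[1-d^{-1/4}/6,1]$. Therefore $\tilde G\le\tilde G_m\le(1+d^{-1/4})\tilde G$, and changing at most three coordinates of $x$ changes $\tilde G^2$ by at most a factor $2$. Restricting the integral to $\xi\le1/d$ gives $\tilde G\ge d^{-k}/(4k\cdot k!)\ge d^{-2k}$.

\textbf{Step 3: the norms of $\tilde F$.} We have $\E_\mu(\sum_{l=1}^dh(x_l))^2\le Cd/k^2$. Expand the square and, in each term, resample inside $\tilde G^2$ the coordinates that occur in that term. This gives $\norm{\tilde G\sum_lh(x_l)}_\mu\le C\sqrt d\,k^{-1}\norm{\tilde G}_\mu$. On a facet $x_m\in\{0,1\}$ we have $h(x_m)=1$, so
\[
|\tilde F|\le\tilde G\Big(d^{-1/4}+2\sum_{l\ne0,m}h(x_l)\Big),
\]
and the same argument applies after resampling $x_m$ as well. Since $d^{-1/4}\le\sqrt d/k\le1/C_0$, we conclude that
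\begin{equation}\label{eq:ratio}
\norm{\tilde F}_\mu\ge\tfrac12\norm{\tilde G}_\mu,\qquad\norm{\tilde F}_\nu\le\frac{C\sqrt d}k\norm{\tilde G}_\mu.
\end{equation}

\textbf{Step 4: sampling.} The network $U=\frac1N\sum_iw(A_i,B_i)\tanh(A_i\cdot x+B_i)$ satisfies
\[
\E\big[\norm{U-F}_\mu^2+\norm{U-F}_\nu^2\big]\le2\sup|w|^2/N\le d^{-7k}
\]
if $C_1$ is large. By Markov's inequality, both norms are at most $d^{-3k}$ with probability at least $1-d^{-k}$. Then \eqref{eq:Ftilde}, \eqref{eq:ratio} and $\norm{\tilde G}_\mu\ge d^{-2k}$ give $\norm U_\mu/\norm U_\nu\ge ck/\sqrt d$.
\end{proof}

\section{Consequences for the model problems}

We return to the examples of \cite{DMSW}. Our constants have not been optimized, and the value of $d_0$ produced by the proofs is far above $100$. The statements below therefore describe these examples as $d$ grows, and do not certify the reported numbers.

\subsection{Heat equation}

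The exact solution in \cite[Section 4.1]{DMSW} is $u=2x_0+\frac1d\sum_{m\ge1}x_m^2$, so $E_2(u)=0$. The runs in dimension $100$ have $N\le d^2$ and $R=1/d$. Along this scaling, \eqref{eq:opt} gives with high probability
\[
\norm{u-\hat U}_\mu\le\Big(1+\frac C{\sqrt d}\Big)\min_{U\in V_N}\norm{u-U}_\mu.
\]
Adding the heat equation and the initial condition to the loss thus lowers the $L^2$-error by at most a fraction $C/\sqrt d$, however $\lambda_1$ and $\lambda_2$ in \eqref{eq:loss} are tuned.

\subsection{Black--Scholes and Heston models}

In \cite[Sections 4.2 and 4.3]{DMSW} the inputs are normalized to a unit box, and the Dirichlet data are Monte Carlo averages. For widths polynomial in $d$, Theorem \ref{thm:uniform}(1) gives \eqref{eq:cea} with $\Gamma_N=1+O(d^{-1/2})$. No ellipticity or other property of the operator is used. Since the boundary fit is a projection, an error of size $\varepsilon$ in the boundary data, measured in $L^2(\nu)$, changes $\hat U$ by at most $(1+O(d^{-1/2}))\varepsilon$ in $L^2(\mu)$.

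\begin{remark}
We defined $\hat U$ by the continuous boundary loss. Estimate \eqref{eq:apost} holds for all output weights at once, so it also transfers to the interior any bound on the boundary error of a discrete fit, such as those for weighted least squares in \cite{CM}. We make no claim when the boundary data are too scarce for such a bound. With limited noisy data, a PDE penalty is known to be able to help \cite{DBBB}.
\end{remark}

\section{Conclusion}

On a high-dimensional box, the boundary $L^2$-norm of a randomized neural network controls its interior $L^2$-norm with constant $1+o(1)$ as long as $\log N=o(\sqrt d\log d)$. For tanh networks the constant diverges beyond this threshold. Below it, and for small weights, regression on the Dirichlet data is asymptotically as accurate as any physics-informed loss, in the sense of \eqref{eq:opt} and Corollary \ref{cor:worst}. A small $L^2$-error on such a benchmark therefore does not show that a solver has made use of the equation, and the boundary fit is a natural baseline to report next to it. We have not treated errors in derivatives, and we do not know whether the conclusion of Corollary \ref{cor:worst} persists beyond the stability threshold.

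\end{document}
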